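# Exact Normalization Is #P-hard for Every Non-Gaussian Pairwise Graphical Model with a Bounded Positive Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on doubly-intractable graphical models starts from the premise that only Gaussian models have a tractable normalizing constant. We prove this premise for high-precision evaluation. Fix a probability measure on a standard Borel space and one bounded, strictly positive, symmetric pair potential, and let the graph be the input. Unless the model is Gaussian after a change of variables, computing $m$ bits of its log normalizing constant is #P-hard, even on graphs of bounded degree. Independence models count as Gaussian of rank zero. Gaussian models of finite rank are solved by a determinant, and the rank is finite whenever the potential is locally Lipschitz on a Euclidean state space. For positive potentials, this extends the Bulatov–Grohe dichotomy beyond finite state spaces. A further theorem treats unbounded auto-models under moment conditions, with the couplings as input. The results do not exclude Monte Carlo approximation at a cost polynomial in the inverse error.

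## 1 INTRODUCTION

A pairwise graphical model on a graph $G=(V,E)$ with $p$ vertices is specified by a probability measure $\mu$ on a state space $\mathcal X$ and a symmetric potential $W>0$. Its law and normalizing constant are

$$
P_G(d\mathbf x)=\frac1{z(G)}\prod_{uv\in E}W(x_u,x_v)\prod_{v\in V}\mu(dx_v),\qquad z(G)=\int\prod_{uv\in E}W(x_u,x_v)\,d\mu^V. \tag{1.1}
$$

Pairwise exponential family graphical models (PEGMs) with common node and edge parameters have this form, with $W=\exp\{\theta T(x,y)\}$. Given $n$ observations, a Metropolis–Hastings (M–H) move from $G$ to $G'$ requires the factor $\{z(G)/z(G')\}^n$. The exchange algorithm (Murray et al., 2006) and pseudo-marginal methods (Lyne et al., 2015) are ways to avoid computing it.

Chen et al. (2026) motivate their samplers with the assertion that the Gaussian is the only PEGM whose normalizing constant is tractable. They illustrate it with the $2^p$ terms of the Ising sum. Counting terms does not prove the assertion, since the Gaussian integral also has $p$ dimensions. It leaves open whether some other count, circular or continuous model has a determinant formula of its own. We show that, for bounded positive potentials, an efficient formula of any kind would solve every problem in #P.

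### 1.1 Related Works on Intractability

**Finite state spaces:** Dyer and Greenhill (2000) and Bulatov and Grohe (2005) classified exact evaluation when $\mathcal X$ is finite. For positive $W$, the problem is #P-hard unless $W$ has rank one, that is, unless the variables are independent. Govorov et al. (2020) obtained the classification at bounded degree, and Cai et al. (2013) allowed complex weights. These proofs interpolate over finitely many entries or eigenvalues of $W$. Discretization cannot extend them, because a discretized Gaussian model is hard while the original is easy. We know of no earlier classification on general state spaces.

**Other hardness results:** Chandrasekaran et al. (2008) restrict the graph and let the finite-state potentials vary. Bannister et al. (2014) treat exponential random graph models, and Montanari (2015) treats estimation from sufficient statistics. Approximation has a different boundary from exact evaluation. It is easy for zero-field ferromagnetic Ising models (Jerrum and Sinclair, 1993) and hard for low-temperature antiferromagnets (Sly and Sun, 2012).

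**Borrowed tools:** Our reduction uses the parity twist of Cai, Fürer and Immerman (1992). Curticapean (2024) introduced its use for isolating one term of a counting problem in #P-hardness proofs. We also use classical characterizations of the normal law (Kagan et al., 1973), and one step is modeled on the structure of exchangeable arrays (Aldous, 1981).

### 1.2 Key Intuition

The two ends of a long path are nearly independent. If small graphs are joined by long paths, $z$ can therefore be expanded around an independence model. The terms are diagrams whose vertices of degree $d$ carry cumulants of order $d$. For a Gaussian model only paths and cycles survive. One nonzero cumulant of order at least three admits grid-like diagrams, which can encode a computation. A parity twist cancels the lower-order terms and exposes such a diagram.

Long paths transmit only the slowest mode of the model, and this mode may be Gaussian even when the model is not. We prove that a maximal collection of Gaussian modes splits off as an exact factor of $z$. The twist leaves that factor unchanged, so the reduction applies to what remains.

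### 1.3 Summary of Contributions

1. Every fixed non-Gaussian model with a bounded positive potential is #P-hard to evaluate, however weak its interaction (Theorem 1).
2. In the same class, the Gaussian models are exactly those whose normalizing constant is determined by walk counts (Theorem 2). This needs no complexity assumption.
3. Under moment conditions, hardness also holds for non-Gaussian auto-models with unbounded potentials, when the couplings are part of the input (Theorem 3).
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no posterior sampler for the models in item 1 runs in time polynomial in $p$ and $\log n$ on all data (Corollary 2).

## 2 BACKGROUND

### 2.1 Pairwise Models and Their Evaluation

A *model* is a pair $(\mu,W)$, where $\mu$ is a probability measure on a standard Borel space and $W:\mathcal X^2\to(0,1]$ is symmetric and measurable. Any bounded positive potential can be rescaled to this range. Graphs are finite and simple, and $d_v$ is the degree of $v$. We write $z_W$ when the potential must be named.

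To *evaluate* a quantity is to return it within $2^{-m}$, where $m$ is given in unary. Evaluation is *#P-hard* if an oracle for it lets one count the satisfying assignments of a CNF formula in polynomial time.

Two graphs are *walk-equivalent* if, for every finite sequence of degrees, they have equally many walks, and equally many closed walks, whose successive vertices have those degrees. Walks of length zero are included, so the degree counts agree.

### 2.2 Gaussian Models

Constants count as normal random variables throughout.

**Definition 1.** A model is *Gaussian of rank* $k\in\{0,1,\dots,\infty\}$ if, almost everywhere,

$$
W(x,y)=g(x)g(y)\exp L\{\xi(x),\xi(y)\},\qquad L(a,b)=\sum_{i=1}^k\lambda_ia_ib_i, \tag{2.1}
$$

where $g>0$, the $\lambda_i$ are nonzero and square summable, and:

1. the coordinates of $\xi=(\xi_i)$ are independent standard normals under $\mu$;
2. for each integer $d\ge0$, the constant $c_d=\int g^d\,d\mu$ is finite, and the law $\Gamma_d$ of $\xi$ under $g^d\mu/c_d$ is Gaussian.

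Rank zero means independence. The usual Gaussian field, with $\mu=N(0,1)$ and $W=e^{-\theta(x-y)^2/2}$, has rank one. For a Gaussian model,

$$
z(G)=\mathcal G(G)\prod_vc_{d_v},\qquad \mathcal G(G)=\mathbb E\exp\sum_{uv\in E}L(a_u,a_v), \tag{2.2}
$$

where the $a_v\sim\Gamma_{d_v}$ are independent. We call $\mathcal G$ a *Gaussian factor* whenever it has this form, with $\sum\lambda_i^2<\infty$ and with Gaussian laws $\Gamma_d$ equivalent to the standard normal product measure $\Phi$.

### 2.3 Classical Facts

- **(F1)** If a sum of two independent variables is normal, both are normal (Cramér). If $X,X'$ are independent, and so are $X+X'$ and $X-X'$, then $X$ is normal (Kac–Bernstein). See Kagan et al. (1973).
- **(F2)** A bounded analytic function on a right half-plane that vanishes at all large integers is zero (Carlson). A finite abscissa of convergence of the Laplace transform of a positive measure is a singularity of the transform (Landau; Widder, 1941, Chapter II).
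- **(F3)** If polynomials of degree at most two in jointly Gaussian variables converge in probability, they converge in $L^2$ (Janson, 1997, Theorem 6.12).
- **(F4)** The integral operator of a bounded, positive, symmetric kernel on a probability space has a simple top eigenvalue with a positive eigenfunction. All other eigenvalues have smaller modulus (Jentzsch; Schaefer, 1974, Chapter V).

## 3 THE DICHOTOMY

**Theorem 1.** *Let $(\mu,W)$ be a model.*

*(a) If it is not Gaussian, there is a $\Delta$ such that evaluating $\log z(G)$ is #P-hard on graphs of maximum degree at most $\Delta$. So is evaluating $z(G)/z(G')$ for two such graphs that differ in a bounded number of edges.*

*(b) If it is Gaussian of finite rank, then for every $\Delta$, $\log z(G)$ can be evaluated in polynomial time on graphs of maximum degree at most $\Delta$. This assumes that the finitely many constants involved are polynomial-time computable: the $\lambda_i$, and the $c_d$ and parameters of $\Gamma_d$ for $d\le\Delta$.*

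*(c) If it is Gaussian, $\mathcal X\subseteq\mathbb R^q$, and each $W(\cdot,y)$ is locally Lipschitz, then its rank is at most $q$.*

Part (a) needs no smoothness or computability of the model, because the reduction uses only finitely many integers that depend on it. Under the conditions in (b) and (c), the two cases are exhaustive. We make no claim about the cost of evaluating Gaussian models of infinite rank.

**Theorem 2.** *A model is Gaussian if and only if $z(G)=z(G')$ for all walk-equivalent graphs $G$ and $G'$.*

Both theorems follow from the three propositions of the next two sections. Proofs are in Supplementary Section S.1.

## 4 HARDNESS FROM A SINGLE CUMULANT

### 4.1 Witnesses

Let $(\mu,K)$ be a model whose integral operator does not have rank one. Let $\Lambda$ be its top eigenvalue, with unit eigenfunction $\psi>0$. Let $\rho\Lambda$ be the next largest modulus of an eigenvalue, so that $0<\rho<1$. Take an orthonormal basis $\psi_1,\dots,\psi_\ell$ of eigenfunctions for the eigenvalues $\pm\rho\Lambda$, and put

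$$
\eta=(\psi_1,\dots,\psi_\ell)/\psi .
$$

These eigenfunctions are bounded because $K$ is.

For a graph $F$ and an integer $D$, let $P_{F,D}$ be the law (1.1) for $K$, reweighted by $\prod_{v\in V(F)}\psi(x_v)^D$ and normalized. For vertices $f_1,\dots,f_d$ of $F$, with repetitions allowed, let $\kappa\in(\mathbb R^\ell)^{\otimes d}$ be the joint cumulant of $\eta(x_{f_1}),\dots,\eta(x_{f_d})$ under $P_{F,D}$. It exists when $D\ge d$.

We say that $K$ *has a witness* if, for some $F$, some $d\ge3$ and some $f_1,\dots,f_d$, this cumulant is nonzero for infinitely many $D$. We then fix one such $D\ge d\,2^{d+2}$.

### 4.2 The Twisted Graphs

**Encoding a formula.** Let $\varphi$ be a CNF formula with $\#\varphi$ satisfying assignments. Take an $N\times N$ torus, where $N\ge4$ is even and exceeds the numbers of variables and clauses. Its edges will carry bits.

Each variable is copied along its own column. Each clause has its own row, whose bits record whether the clause has been satisfied so far. In a spare column, each clause row must arrive with a 1 and leave with a 0. All unused bits are 0. These rules list the allowed quadruples of bits at each site, and exactly $\#\varphi$ labelings obey them.

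**The base graph.** Split each site into a first and a second node, joined by $d-2$ parallel edges. A torus edge between columns $j$ and $j+1$ joins first nodes if $j$ is even and second nodes if $j$ is odd. Treat rows in the same way. The result is a connected $d$-regular multigraph $H$ with $2N^2$ nodes and $h=dN^2$ edges. Give horizontal edges the number $i(e)=1$, vertical edges the number 2, and the parallel edges the numbers $3,\dots,d$.

Let the parallel edges carry their site's whole quadruple. Each node $v$ then has a set $R_v$ of at most 16 allowed labelings of its $d$ edges, one for each allowed quadruple. Exactly $\#\varphi$ labelings of $H$ are allowed at every node.

**The twist.** For $\omega\in\mathbb Z_2^{E(H)}$ and an even $r\ge4$, define $G_\omega$ as follows.

1. Take a copy $(v,s,\sigma)$ of $F$ for each node $v$, each $s\in R_v$, and each $\sigma\in\mathbb Z_2^d$ of even weight. The coordinates of $\sigma$ are indexed by the edges at $v$.
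2. For each edge $e=uv$ of $H$, join the vertices $f_{i(e)}$ of the copies $(u,s,\sigma)$ and $(v,s',\sigma')$ whenever $s_e=s'_e$ and $\sigma_e+\sigma'_e=\omega_e$. Each join is a new path of length $r$, called a *link*.
3. Add pendant paths of length $r$ until every vertex of every copy meets exactly $D$ paths.

The number of links at a vertex is at most $d\,2^{d+2}$, and it depends on neither $\sigma$ nor $\omega$. Let $G_0$ be the graph with $\omega=0$, and let $G_1$ have one twisted edge. Let $G_0^\circ,G_1^\circ$ be the corresponding graphs for the rules that force every bit to be 0. Put

$$
\delta=\frac{z_K(G_0)}{z_K(G_1)}-1,\qquad \delta^\circ=\frac{z_K(G_0^\circ)}{z_K(G_1^\circ)}-1 .
$$

**Proposition 1.** *Suppose $K$ has a witness. In each of the two pairs, the graphs have bounded degree, differ in a bounded number of edges, and are walk-equivalent. If $r$ is a large enough constant multiple of $h$, then*

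$$
2^{-O(h^2)}\le\delta^\circ\le10^{-3},\qquad |\delta|\le10^{-3},\qquad |\delta/\delta^\circ-\#\varphi|\le10^{-3}.
$$

**Proposition 2.** *A Gaussian factor takes the same value on walk-equivalent graphs.*

## 5 SPLITTING OFF THE GAUSSIAN PART

If there is no witness, each cumulant is known to vanish only after a reweighting that depends on its order. The next lemma removes the reweighting.

**Lemma 1.** *Let $P$ be a probability measure, let $w>0$ be bounded and measurable, and let $P_s\propto w^sP$. Suppose that for each $j\ge3$ and all sufficiently large integers $D$, the variable $X$ has a finite $j$th absolute moment and zero $j$th cumulant under $P_D$. Then $X$ is normal under $P_s$ for every $s\ge0$.*

**Proposition 3.** *If $(\mu,W)$ is not Gaussian, there are a model $(\mu,K)$ with a witness, a Gaussian factor $\mathcal G$, and positive constants $c_d$ such that, for every graph $G$,*

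$$
z_W(G)=z_K(G)\,\mathcal G(G)\prod_vc_{d_v}. \tag{5.1}
$$

The reduction never computes $\mathcal G$, which may have infinite rank. By Proposition 2 it cancels from the ratios.

## 6 APPLICATIONS

### 6.1 Standard Models

**Corollary 1.** *Theorem 1(a) applies to each of the following.*

1. *Every model on a countable space other than an independence model. This includes the Poisson graphical model at each fixed negative coupling.*
2. *Every model with bounded $\log W$ other than an independence model. This includes the von Mises (XY) and classical Heisenberg models at each fixed nonzero coupling.*
3. *The auto-exponential and auto-gamma models, with $W=e^{\theta xy}$ and fixed $\theta<0$.*
4. *Every model with $W=e^{-\theta(x-y)^2}$, fixed $\theta>0$, and a non-normal law $\mu$ on $\mathbb R$.*

The auto-models of Besag (1974) and Yang et al. (2015) can have unbounded potentials. After the node terms are absorbed into $\mu$, their normalizing constant is

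$$
z(\theta)=\int\exp\Big\{\sum_{j<k}\theta_{jk}\,t(x_j)t(x_k)\Big\}\,d\mu^p .
$$

**Theorem 3.** *Suppose $\int e^{c|t|}d\mu<\infty$ for some $c>0$, and $\int e^{\theta_0t(x)t(y)}d\mu^2<\infty$ for some $\theta_0\ne0$. If $t$ is not normal under $\mu$, then evaluating $\log z(\theta)$ is #P-hard. This holds for rational inputs $\theta$ that are supported on graphs of bounded degree and satisfy $z(\theta)<\infty$.*

### 6.2 Posterior Sampling

Chen et al. (2026) seek to separate a sampler's simulation effort from the sample size $n$. The next result limits how far any method can do so, including an approximate one.

**Corollary 2.** *Let $(\mu,W)$ be a non-Gaussian model, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Put a uniform prior on two given graphs of degree at most $\Delta$. Suppose an algorithm receives the graphs, $n$ in binary, and the ratio of the two unnormalized likelihoods. It cannot sample the posterior within total variation $0.05$, on all inputs, in time polynomial in $p$ and $\log n$.*

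## 7 CONCLUSIONS

For bounded positive potentials, Gaussian models are the only possible exceptions to #P-hardness, on any standard Borel state space. This gives a precise form to the premise behind doubly-intractable inference.

The result concerns high precision. It cannot be strengthened to NP-hardness of approximation throughout this class unless $\mathrm{NP}=\mathrm{RP}$, because the class contains the ferromagnetic Ising model. Potentials with zeros, fixed unbounded potentials, and the cost of infinite-rank Gaussian models are not settled here.

## SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Proposition 1

Constants depend only on $(\mu,K)$ and the witness. There are $O(h)$ copies and paths, and all degrees are at most $|V(F)|+D$. The argument applies equally to the pair $G_0^\circ,G_1^\circ$, with 1 in place of $\#\varphi$.

**Symmetry.** Add a fixed vector of even weight to every $\sigma$ at a node $v$. This maps $G_\omega$ isomorphically onto the graph whose twist is $\omega$ plus that vector on the edges at $v$. Since $H$ is connected, the isomorphism class of $G_\omega$ depends only on the parity of $|\omega|$. Hence

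$$
\sum_\omega(-1)^{|\omega|}z_K(G_\omega)=2^{h-1}\{z_K(G_0)-z_K(G_1)\}. \tag{S.1}
$$

We obtain $G_1$ from $G_0$ by reattaching one end of each link over the twisted edge. This changes a bounded number of edges.

**Walk equivalence.** Forgetting the labels $\sigma$ maps $G_\omega$ onto a graph $\bar G$ that does not depend on $\omega$. The degree of a vertex is determined by its image. It therefore suffices to show that the number of lifts of a walk in $\bar G$, and the number of closed lifts of a closed walk, do not depend on $\omega$.

The lifts are the solutions of a linear system over $\mathbb Z_2$ in which $\omega$ appears only on the right side. So it is enough to show that a lift always exists.

Cut the walk at its complete crossings of links, working cyclically if it is closed. Each remaining piece stays in one copy and its attached paths. Orient each edge $e$ of $H$, and at every crossing over $e$ prescribe $\sigma_e=0$ at the tail and $\sigma_e=\omega_e$ at the head. This fixes at most two coordinates of $\sigma$ in each piece. Since $d\ge3$, another coordinate can make the weight even. A partial excursion into a link, or a walk confined to one link, lifts by any compatible choice of the remaining labels.

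**Expansion.** Let $K^{(r)}$ be the kernel of the $r$th power of the operator. There is a $\tau\in(\rho,1)$ such that, uniformly in $x,y$ and even $r\ge4$,

$$
\Lambda^{-r}K^{(r)}(x,y)=\psi(x)\psi(y)\{1+\rho^r\langle\eta(x),\eta(y)\rangle\}+O\{(\rho\tau)^r\}. \tag{S.2}
$$

To see uniformity, write $K^{(r)}(x,y)=\langle K(x,\cdot),K^{r-2}K(y,\cdot)\rangle$ and use the spectral theorem with $\|K(x,\cdot)\|_2\le1$. In the same way, a pendant path contributes $\Lambda^r\{\langle\psi,1\rangle\psi(x)+O(\rho^r)\}$.

Divide $z_K(G_\omega)$ by $\Lambda^r$ for each path, by $\langle\psi,1\rangle$ for each pendant path, and by the normalizing constant of $P_{F,D}$ for each copy. These divisors do not depend on $\omega$. The result satisfies

$$
\hat z(G_\omega)=1+O(C^h\rho^r). \tag{S.3}
$$

For an edge $e$ at $v$ and a possible label $\alpha$ of $e$, define

$$
Y_{v,e,\alpha}=\sum_{(s,\sigma):\,s_e=\alpha}(-1)^{\sigma_e}\,\eta\big(x_{(v,s,\sigma),\,f_{i(e)}}\big).
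$$

Let $\Pi_{e,0}$ and $\Pi_{e,1}$ be the products of (S.2) over the links above $e=uv$, when $\omega_e=0$ and $\omega_e=1$ respectively. Both have the same leading term $\Psi_e$, a product of values of $\psi$. Thus

$$
\Pi_{e,0}-\Pi_{e,1}=\rho^r\Big\{\Psi_e\sum_\alpha\langle Y_{u,e,\alpha},Y_{v,e,\alpha}\rangle+O(\tau^r)\Big\},
$$

and the expression in braces is bounded. Inside the integral, the signed sum over $\omega$ factors over the edges of $H$. The terms $\Psi_e$ and the pendant paths together supply $\psi^D$ at each vertex of each copy. Therefore

$$
\sum_\omega(-1)^{|\omega|}\hat z(G_\omega)=\rho^{rh}\Big\{\mathbb E\prod_{e=uv}\sum_\alpha\langle Y_{u,e,\alpha},Y_{v,e,\alpha}\rangle+O(C^h\tau^r)\Big\}, \tag{S.4}
$$

where the copies are independent with law $P_{F,D}$.

**The surviving term.** Fix a labeling $(\alpha_e)$ of $H$, a node $v$, and a nonempty set $B$ of edges at $v$. Cumulants add over independent copies. So the joint cumulant of $(Y_{v,e,\alpha_e})_{e\in B}$ contains the factor

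$$
\sum_{\sigma\text{ even}}(-1)^{\sum_{e\in B}\sigma_e}.
$$

This factor is $2^{d-1}$ if $B$ contains all $d$ edges, and zero otherwise. The moment–cumulant formula gives

$$
\mathbb E\bigotimes_{e\ni v}Y_{v,e,\alpha_e}=2^{d-1}\,\mathbf 1\{(\alpha_e)_{e\ni v}\in R_v\}\,\kappa .
$$

Let $\gamma_N$ be the number obtained by placing $\kappa$ at every node of $H$ and contracting along the edges. The expectation in (S.4) equals $2^{2(d-1)N^2}\gamma_N\,\#\varphi$, which is $O(C^h)$. By (S.1) and (S.3), once $r/h$ is large,

$$
\delta=2^{1-h}\rho^{rh}\big\{2^{2(d-1)N^2}\gamma_N\,\#\varphi+O(C^h\tau^r)\big\}. \tag{S.5}
$$

**A lower bound on $\gamma_N$.** Contracting the parallel edges at a site gives

$$
T_{ij,i'j'}=\sum_{\mathbf k}\kappa_{ij\mathbf k}\,\kappa_{i'j'\mathbf k}.
$$

Here $i,i'$ are horizontal indices, $j,j'$ are vertical indices, and primes refer to the second node. We have $T\neq0$, since $\sum_{i,j}T_{ij,ij}=\|\kappa\|^2$.

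Contracting one row gives an $\ell^N\times\ell^N$ matrix $M$, from the vertical indices of its first nodes to those of its second nodes. Consecutive rows are mirror images, so

$$
\gamma_N=\operatorname{tr}\{(MM^\top)^{N/2}\}\ge(\ell^{-N}\|M\|_F^2)^{N/2}.
$$

Consecutive sites in a row are also mirror images. Hence $\|M\|_F^2=\operatorname{tr}\{(AA^\top)^{N/2}\}\ge\|A\|_{\rm op}^N$, where

$$
A_{(i,k),(i',k')}=\sum_{j,j'}T_{ij,i'j'}\,T_{kj,k'j'}.
$$

The entries $A_{(i,i),(i',i')}$ sum to $\|T\|^2$, so $A\ne0$. It follows that $\gamma_N\ge(\|A\|_{\rm op}/\ell)^{N^2/2}\ge C^{-h}$.

Now take $r$ to be a large constant multiple of $h$. Equation (S.5) and its counterpart for $\delta^\circ$ give the three bounds. ∎

### S.1.2 Proof of Proposition 2

Truncate $L$ to its first $k$ terms. The exponent in (2.2) becomes $\mathbf a^\top M\mathbf a/2$, where $M$ is the Kronecker product of the adjacency matrix with $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Here $\mathbf a\sim N(\nu,\Sigma)$, the matrix $\Sigma$ is block diagonal, and the blocks of $\nu$ and $\Sigma$ at $v$ depend only on $d_v$. The $j$th cumulant of the exponent is

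$$
\tfrac12(j-1)!\operatorname{tr}\{(M\Sigma)^j\}+\tfrac12\,j!\;\nu^\top(M\Sigma)^{j-1}M\nu .
$$

The two terms are sums over closed walks and over walks, with weights determined by the degrees visited. The moment generating function is finite near zero, so the truncated exponent has the same law on walk-equivalent graphs.

The series for $L$ converges $\Phi^2$-almost surely, and each $\Gamma_d$ is equivalent to $\Phi$. Letting $k\to\infty$ shows that the full exponents also have the same law. ∎

### S.1.3 Proof of Lemma 1

Rescale so that $w\le1$. If $\int|f|w^{s_0}dP<\infty$, then $s\mapsto\int fw^s\,dP$ is bounded and continuous on $\operatorname{Re}s\ge s_0$, and analytic in the interior. By (F2), a polynomial identity among such transforms that holds at all large integers holds on their common half-plane. We call this *continuation*.

Put $M_j(s)=\int X^jw^s\,dP$, and choose $s_0\ge0$ with $M_2(s_0)<\infty$. Let $Q_j$ be the polynomial that expresses the $j$th moment of a normal law through its first two moments. The hypothesis gives

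$$
M_j=M_0\,Q_j(M_1/M_0,\,M_2/M_0) \tag{S.6}
$$

at all large integers. After clearing denominators, continuation gives (S.6) for all large real $s$.

The right side is real analytic on $(s_0,\infty)$. For even $j$, the left side is the Laplace transform of a positive measure, so by (F2) its abscissa of convergence is at most $s_0$. Thus all moments are finite for $s>s_0$, and (S.6) holds there. So $X$ is normal under $P_s$ for $s>s_0$.

Now put $J_s(t)=\int e^{itX}w^s\,dP$. For $s>s_0$, normality gives

$$
J_s(0)^2J_s(t+u)J_s(t-u)=J_s(t)^2J_s(u)J_s(-u).
$$

The integrands are bounded, so continuation extends this to every $s\ge0$. The identity says that the sum and difference of two independent copies of $X$ under $P_s$ are independent. By (F1), $X$ is normal. ∎

### S.1.4 Proof of Proposition 3

Call a linear space $\mathcal H$ of measurable functions, taken modulo null sets, *normal* if the variables $\{f(x_v):f\in\mathcal H,\ v\in V\}$ are jointly Gaussian under $P_G$ for every $G$. By Zorn's lemma, there is a maximal normal space $\mathcal H$. It contains the constants.

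The one-vertex graph shows that $\mathcal H\subseteq L^2(\mu)$. The space is closed, because $P_G$ is equivalent to $\mu^V$ and Gaussian laws are preserved by limits in probability. Choose an orthonormal basis $1,\xi_1,\xi_2,\dots$, where the sequence $\xi=(\xi_i)$ may be finite or empty. Its law under $\mu$ is $\Phi$. Let $\mu_a$ be the conditional law of $x$ given $\xi(x)=a$.

For $d\ge1$ and $\mathbf y\in\mathcal X^d$, write

$$
w(\mathbf y)=\int\prod_{i=1}^dW(x,y_i)\,\mu(dx),\qquad \mu^{\mathbf y}(dx)=\frac{\prod_iW(x,y_i)}{w(\mathbf y)}\,\mu(dx).
$$

Thus $\mu^{\mathbf y}$ is the law of a vertex given its neighbors.

**Step 1: each $f\in\mathcal H$ is conditionally normal with constant variance.** Join four vertices $x_1,\dots,x_4$ to the same $d$ vertices $\mathbf y$, and put $X_j=f(x_j)$. These variables are exchangeable and jointly Gaussian. Hence $X_1-X_2$ and $X_3-X_4$ are uncorrelated, and so independent.

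The $X_j$ are also conditionally i.i.d. given $\mathbf y$. So the real variable $J_t=\mathbb E\{e^{it(X_1-X_2)}\mid\mathbf y\}$ satisfies $\mathbb EJ_t^2=(\mathbb EJ_t)^2$, and is almost surely constant. Using rational $t$, we see that $X_1-X_2$ has one fixed normal law given almost every $\mathbf y$. By Cramér's theorem,

$$
f\sim N\{\bar f(\mathbf y),\sigma^2\}\quad\text{under }\mu^{\mathbf y}, \tag{S.7}
$$

where $\bar f$ is symmetric and $\sigma^2$ does not depend on $\mathbf y$.

**Step 2: the conditional mean is a sum of members of $\mathcal H$.** Take any graph $G$. For each $d$-subset $S$ of its vertices, add $D\ge1$ new vertices adjacent to exactly $S$. The old vertices then have law proportional to $\prod_Sw(\mathbf x_S)^D\,P_G$.

By (S.7), the value of $f$ at a new vertex is $\bar f(\mathbf x_S)$ plus an independent normal error. Dividing characteristic functions removes these errors. So the family

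$$
\{f'(x_v):f'\in\mathcal H,\ v\in V\}\ \cup\ \{\bar f(\mathbf x_S):|S|=d\} \tag{S.8}
$$

is jointly Gaussian under each of the reweighted laws. By Lemma 1, it is jointly Gaussian under $P_G$.

Apply this to graphs without edges, so that the $x_v$ are i.i.d. Write the Hoeffding decomposition as $\bar f(\mathbf x_S)=\sum_{B\subseteq S}u_{|B|}(\mathbf x_B)$. Each conditional expectation of $\bar f(\mathbf x_S)$ given $\mathbf x_B$ is an $L^2$ limit of averages of variables in (S.8). Hence all the $u_{|B|}(\mathbf x_B)$ are jointly Gaussian. They are orthogonal, and therefore independent. For $2\le j\le d$ and i.i.d. variables $x_{i,0},x_{i,1}$, this gives

$$
\mathbb E\prod_{\epsilon\in\{0,1\}^j}u_j(x_{1,\epsilon_1},\dots,x_{j,\epsilon_j})=0 .
$$

By $j$ applications of Cauchy–Schwarz, the left side is at least $|\mathbb E\,u_j(x_1,\dots,x_j)\prod_ig_i(x_i)|^{2^j}$ whenever all $|g_i|\le1$. This is the box-norm inequality, and it uses $j\ge2$. Therefore $u_j=0$, and

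$$
\bar f(\mathbf y)=\sum_if^*(y_i),\qquad f^*=u_1+u_0/d .
$$

Return to an arbitrary $G$ and add $d$ isolated vertices. Each $f^*(x_v)$ is then a linear combination of the variables $\bar f(\mathbf x_S)$. By (S.8), the space $\mathcal H+\mathbb Rf^*$ is normal, so maximality gives $f^*\in\mathcal H$.

Apply Steps 1 and 2 to the rational linear combinations of the $\xi_i$. We conclude:

> $(\ast)$ For almost every $\mathbf y$, the law of $\xi$ under $\mu^{\mathbf y}$ is Gaussian and depends only on $\xi(y_1),\dots,\xi(y_d)$.

**Step 3: the Gaussian interaction.** Let $U(a,b)=\int W\,d\mu_a\,d\mu_b$, which lies in $(0,1]$. Up to a constant, it is the $\Phi^2$-density of the Gaussian law of $\{\xi(x),\xi(y)\}$ on a single edge. Its conditional expectations given finitely many coordinates are therefore exponentials of quadratic polynomials.

By martingale convergence and (F3), $\log U$ is an $L^2$ limit of quadratic polynomials. Its terms in $a_ib_j$ define a symmetric Hilbert–Schmidt matrix. Rotate the basis $\xi$ to diagonalize this matrix. Then

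$$
U(a,b)=u(a)u(b)e^{L(a,b)},\qquad L(a,b)=\sum_i\lambda_ia_ib_i,\qquad\sum_i\lambda_i^2<\infty, \tag{S.9}
$$

for some $u>0$.

Consider a star with center $x$ and leaves $\mathbf y$, and put $a=\xi(x)$ and $b^i=\xi(y_i)$. Given $x$, the $b^i$ are independent. By $(\ast)$ with $d=1$, their common law depends only on $a$. The single edge identifies that law as proportional to $U(a,b)\Phi(db)$.

By Bayes' rule, the law of $a$ given $b^1,\dots,b^d$ is therefore proportional to

$$
\exp\Big\{\sum_{i=1}^dL(a,b^i)\Big\}\,\Gamma_d(da), \tag{S.10}
$$

for a measure $\Gamma_d$ equivalent to $\Phi$. By $(\ast)$, this is also the law of $\xi$ under $\mu^{\mathbf y}$, and it is Gaussian.

For almost every fixed $(b^i)$, the exponent in (S.10) is an almost sure limit of linear functions of $a$. Undoing such an exponential tilt of a Gaussian law gives a finite multiple of a Gaussian law. So we may normalize $\Gamma_d$ to be a Gaussian probability measure. Set $\Gamma_0=\Phi$.

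**Step 4: factorization.** Put $\chi(a)=\min\{u(a),u(-a)\}$. Since $\Phi$ is symmetric and $U(-a,b)\le1$, equation (S.9) gives $\chi(a)\chi(b)\le e^{L(a,b)}$ almost everywhere. Define

$$
K(x,y)=W(x,y)\,\chi\{\xi(x)\}\,\chi\{\xi(y)\}\,e^{-L\{\xi(x),\xi(y)\}}.
$$

After a change on a null set, $K$ is symmetric and $0<K\le1$.

The law of $\xi$ under $\mu^{\mathbf y}$ has $\Phi$-density proportional to $\int\prod_iW(x,y_i)\mu_a(dx)$. Comparing this with (S.10) gives, for almost every $(a,\mathbf y)$,

$$
\int\prod_{i=1}^dK(x,y_i)\,\mu_a(dx)=q_d(a)\,n_d(\mathbf y),\qquad q_d=\chi^d\,\frac{d\Gamma_d}{d\Phi}, \tag{S.11}
$$

for some function $n_d$. For $\mathbf a=(a_v)_{v\in V}$, let

$$
\zeta_G(\mathbf a)=\int\prod_{uv\in E}K(x_u,x_v)\prod_v\mu_{a_v}(dx_v).
$$

Integrating over $x_v$ first and using (S.11) shows that $\zeta_G(\mathbf a)/q_{d_v}(a_v)$ does not depend on $a_v$. This holds for every $v$, so almost everywhere

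$$
\zeta_G(\mathbf a)=c(G)\prod_vq_{d_v}(a_v). \tag{S.12}
$$

Integrating (S.12) against $\Phi^V$, first as it stands and then with the factors $W/K$ restored, gives

$$
z_K(G)=c(G)\prod_v\int q_{d_v}\,d\Phi,\qquad z_W(G)=c(G)\,\mathcal G(G).
$$

Each $\int q_d\,d\Phi$ is finite and positive, because $0<z_K\le1$. This proves (5.1) with $c_d=1/\int q_d\,d\Phi$.

Suppose the operator $K$ had rank one. Then $W$ would have the form (2.1), and (S.10) would show that the image of $g^d\mu$ under $\xi$ is a finite multiple of $\Gamma_d$. After discarding the coordinates with $\lambda_i=0$, the model would satisfy Definition 1. This is excluded, so $\psi$ and $\eta$ are defined for $K$.

**Step 5: $K$ has a witness.** Suppose it has none, and fix a graph $G$. At each vertex $v$, choose a product $H_v$ of exactly $D$ factors from $\psi,\psi_1,\dots,\psi_\ell$. Each factor equals $\int K(\cdot,y)g(y)\mu(dy)$ for some bounded $g$. We may therefore use (S.11) with $d_v+D$ neighbors and repeat the proof of (S.12). This gives

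$$
\int\prod_{uv\in E}K(x_u,x_v)\prod_vH_v(x_v)\,\mu_{a_v}(dx_v)=c\{G,(H_v)\}\prod_vq_{d_v+D}(a_v).
$$

Divide by the case in which every $H_v=\psi^D$. It follows that under $P_{G,D}$, the conditional moments of $(\eta(x_v))_v$ of order at most $D$, given $(\xi(x_v))_v=\mathbf a$, do not depend on $\mathbf a$.

Let $X$ be a linear combination of the coordinates of the $\eta(x_v)$. Since there is no witness, Lemma 1 applies to $X$ under $P_{G,0}$, with weight $\prod_v\psi(x_v)$. The conditional moments equal the unconditional ones, so the lemma also applies under $P_{G,0}(\cdot\mid\mathbf a)$ for almost every $\mathbf a$.

For each integer $D\ge2$, the variable $X$ is thus normal under both reweighted laws, with the same mean and variance. After clearing denominators, the equality of their characteristic functions is a polynomial identity among transforms with bounded integrands. Continuation extends it to $D=0$.

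So under $P_{G,0}$, the vector $(\eta(x_v))_v$ has one fixed Gaussian law given $\mathbf a$. The conditional laws given $\mathbf a$ are the same for $W$ and $K$, because $W/K$ is a function of $\xi(x)$ and $\xi(y)$. Hence, under the original law $P_G$, this vector is Gaussian and independent of $(\xi(x_v))_v$.

It follows that $\mathcal H+\mathbb R\eta_1$ is normal, and maximality gives $\eta_1\in\mathcal H$. The one-vertex graph now shows that $\eta_1$ is both a function of $\xi$ and independent of $\xi$. So $\eta_1=\psi_1/\psi$ is constant, which contradicts the orthonormality of $\psi_1$ and $\psi$. ∎

### S.1.5 Proofs of Theorems 1 and 2

*Theorem 1(a).* Take $K$ from Proposition 3, and build the graphs of Proposition 1. They have size polynomial in $\varphi$. By (5.1), walk equivalence and Proposition 2,

$$
\frac{z_W(G_0)}{z_W(G_1)}=1+\delta,\qquad\frac{z_W(G_0^\circ)}{z_W(G_1^\circ)}=1+\delta^\circ. \tag{S.13}
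$$

Evaluate the two ratios, or the four logarithms, to $O(h^2)$ bits. Rounding the resulting value of $\delta/\delta^\circ$ gives $\#\varphi$.

*Theorem 1(b).* Use the notation of Section S.1.2, and put $B=I-\Sigma^{1/2}M\Sigma^{1/2}$. This matrix is positive definite because $z(G)$ is finite, and

$$
\log z(G)=\sum_v\log c_{d_v}-\tfrac12\log\det B+\tfrac12\nu^\top M\nu+\tfrac12\nu^\top M\Sigma^{1/2}B^{-1}\Sigma^{1/2}M\nu .
$$

At bounded degree, the first and third terms are $O(p)$ and $\|B\|_{\rm op}=O(1)$. The last term is nonnegative and $z(G)\le1$, so $\det B\ge e^{-O(p)}$. The smallest eigenvalue of $B$ is therefore at least $e^{-O(p)}$. It suffices to round the constants to $O(p+m)$ bits and use rational linear algebra.

*Theorem 1(c).* Suppose the rank exceeds $q$. By (2.1), for almost every $y_0,\dots,y_{q+1}$, the map

$$
x\mapsto\big(\log W(x,y_j)-\log W(x,y_0)\big)_{j=1}^{q+1}
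$$

has a nondegenerate normal law on $\mathbb R^{q+1}$. But it is a locally Lipschitz map on a subset of $\mathbb R^q$, so its image is Lebesgue null. This is a contradiction.

*Theorem 2.* For a Gaussian model, use (2.2) and Proposition 2. For any other model, $G_0^\circ$ and $G_1^\circ$ are walk-equivalent, while (S.13) and $\delta^\circ>0$ show that their normalizing constants differ. ∎

### S.1.6 Proof of Corollary 1

None of the listed models is an independence model. In a Gaussian model of positive rank, $\log W(\cdot,y)-\log W(\cdot,y')$ is a nondegenerate normal variable for almost every $(y,y')$. In the four cases this variable is, respectively, discrete, bounded, supported on a half-line, and an affine function of a non-normal variable. So none of the models is Gaussian. ∎

### S.1.7 Proof of Theorem 3

The variable $t$ has a moment generating function near zero and is not normal. It therefore has a nonzero cumulant $\kappa$ of some order $d\ge3$.

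Use the construction of Section 4.2 with $F$ a single vertex, $\eta=t$, and no pendant paths. Replace each link by a coupling $\epsilon$, adding the couplings of parallel links. Let $\epsilon$ have the sign of $\theta_0$, with $|\epsilon|=2^{-h^2}$. We may enlarge the torus so that $h$ exceeds any fixed constant.

Let $S_{e,j}$ be the sum of $t(x)t(y)$ over the boundedly many links above $e$ when $\omega_e=j$. Then

$$
\Pi_{e,j}=e^{\epsilon S_{e,j}},\qquad S_{e,0}-S_{e,1}=\sum_\alpha Y_{u,e,\alpha}Y_{v,e,\alpha}.
$$

Under the product measure, the two moment conditions and Hölder's inequality give $\|S_{e,j}\|_{4h}\le Ch^2$ and $\|e^{\epsilon S_{e,j}}\|_{2h}\le C$. Since $|e^y-1-y|\le y^2(1+e^y)$,

$$
\big\|\epsilon^{-1}(\Pi_{e,j}-1)-S_{e,j}\big\|_h\le C|\epsilon|h^4 .
$$

Apply Hölder's inequality to the $h$ factors. Each normalizing constant is finite and equals $1+O(|\epsilon|h^{Ch})$. Moreover, (S.4) and (S.5) hold with $\rho^r$ replaced by $\epsilon$ and the error term replaced by $O(|\epsilon|h^{Ch})$. Here $\gamma_N=\kappa^{2N^2}\ge C^{-h}$, so the error is negligible. Rounding $\delta/\delta^\circ$, computed from evaluations to $O(h^3)$ bits, gives $\#\varphi$. ∎

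### S.1.8 Proof of Corollary 2

Use observations whose $p$ coordinates all equal one fixed point. The graphs $G_0$ and $G_1$ have equally many edges, so their unnormalized likelihoods agree. By (S.13), the posterior odds of $G_1$ against $G_0$ are $(1+\delta)^n$. For the pair $G_0^\circ,G_1^\circ$ they are $(1+\delta^\circ)^n$. Repeated calls to the sampler estimate either posterior probability within $0.06$, with exponentially small failure probability.

Starting from $n=1$, double $n$ until the estimated probability of $G_1^\circ$ first exceeds $0.84$. This takes $O(h^2)$ doublings. The true probability is then at least $0.78$, and at $n/2$ it was at most $0.90$. Hence $3.5\le(1+\delta^\circ)^n\le81$.

Use this $n$ for the pair $G_0,G_1$. By Proposition 1, the posterior probability of $G_1$ is at most $0.51$ if $\#\varphi=0$, and at least $0.77$ otherwise. The estimate separates these cases, so satisfiability would lie in BPP. ∎
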